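# Optimal Kato–Temple bounds and minimax eigenvalue estimation for sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately isolated eigenvalues of an edge probability matrix can be estimated from one random graph, given the two inputs of the Kato–Temple inequality: an isolating set and trial vectors. Edge probabilities are $O(\Delta/n)$, expected degrees are at most $\Delta$, and the eigenvalues have order $\sqrt\Delta$, so they may lie below the Kesten–Stigum threshold. For $\log^2n\ll\Delta\le\sqrt n$ and trial vectors of fixed positive overlap, we attain error $\sqrt\Delta\,n^{-\omega/2+o(1)}$, where $\omega$ is a harmonic measure in a slit disk. The rank is arbitrary and the eigenvalues may be repeated. Below the threshold we prove a matching lower bound for centered, delocalized trial vectors, including the dependence on the overlap. At bounded degree, with delocalized trial vectors, the exponent $1/2$ is attainable on both sides of the threshold. Around a nondegenerate low-rank model with edge probabilities of order $1/n$, we find the exact local minimax constant for a simple isolated eigenvalue above the threshold, and show that the root-$n$ rate is unattainable at or below it.

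## 1. Introduction

### 1.1. Overview

Let $A$ be the adjacency matrix of an inhomogeneous Erdős–Rényi graph with edge probability matrix $P$ and expected degrees at most $\Delta$. Cape, Tang and Priebe [8] adapted the Kato–Temple inequality to bound the distance between individual eigenvalues of $A$ and $P$. Their method needs the eigenvalues of $A$ to separate from the noise, whose norm has order $\sqrt\Delta$. Behind their applications to testing and change-point detection lies a more basic question: how well can an eigenvalue of $P$ be determined from $A$ by any method?

We answer this question at the noise scale $\sqrt\Delta$ under Kato's hypotheses. That is, we are given a set containing the rest of the spectrum, and trial vectors that overlap the eigenvectors of interest. The all-ones vector is an admissible trial vector, so outside information is not always needed.

For $\log^2n\ll\Delta\le\sqrt n$ and squared overlap $s$, Theorem 3.1 gives an estimator with error
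$$
\sqrt\Delta\;n^{o(1)}\min\Big\{1,\ s^{-1}\,(n^{-1/2})^{\omega}\,(1-s+n^{-1/2})^{1-\omega}\Big\}.
$$
Here $\omega$ is the probability that planar Brownian motion, started at the eigenvalue, leaves the disk of radius $\sqrt\Delta$ before meeting the set allowed for the other eigenvalues. Theorem 3.2 shows that this rate is minimax inside the disk for centered, delocalized trial vectors. It does the same for the all-ones vector when $\Delta=n^{o(1)}$ and $s\le1/(\Delta\log^2n)$.

Bounded degree behaves differently. The exponent no longer depends on $\omega$ (Theorem 3.4), and the Kesten–Stigum threshold appears instead in the local minimax constant (Theorem 3.5).

### 1.2. Inhomogeneous random graphs

Perturbation bounds for large signal eigenvalues appear in [8, 19], and limit theorems at growing degree in [2, 9]. In sparse graphs, the non-backtracking matrix estimates the eigenvalues above the Kesten–Stigum threshold $\lambda^2=\|P\|_2$ [5, 22, 1]. The closely related Bethe Hessian [21] is analyzed in [23, 10]. All of these results estimate an eigenvalue through an outlier.

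Below the threshold, the symmetric two-block model with unknown labels admits no consistent estimator [18, 3], although subgraph counts identify many asymmetric models [4]. For Gaussian observations, the whole spectrum can be estimated at logarithmic rates [15, 24]. We know of no earlier sharp polynomial rate for an individual eigenvalue of $P$ below the threshold, nor of a nonparametric efficiency bound for eigenvalues at bounded degree.

Several ingredients are borrowed. Power laws for noisy analytic continuation are classical; see [25, 13], and [20] for the potential theory. Self-avoiding paths were used for block models in [17]. Our use of them as an approximate inverse follows work on the Sherrington–Kirkpatrick model [11, 6]. Lower bounds from nearly moment-matched priors follow [16, 7].

The main new tool is Lemma 5.3, a formula for the derivative of a Gaussian mixture of random graph laws. It needs neither rotational invariance nor contiguity to a reference graph, and it gives both of our lower bounds.

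### 1.3. Organization

Section 2 defines the model. Section 3 states the results and gives two examples. Section 4 treats testing and change-point detection. Section 5 contains the proofs.

## 2. Setup and notation

The matrix $P$ is symmetric. The entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent, and $A_{ii}=0$. We write $D$ for the diagonal matrix of degrees, $\|\cdot\|$ for the Euclidean and spectral norms, and $\circ$ for the entrywise product. Transposes carry no complex conjugation. Constants in estimates do not depend on $n$, and
$$\delta:=n^{-1/2}.$$

**Theorem 2.1** (Kato–Temple inequality [14]). *Let $M$ be symmetric, $w$ a unit vector, $\mu=w^\top Mw$ and $\epsilon=\|(M-\mu)w\|$. Suppose that $\epsilon^2<(\beta-\mu)(\mu-\alpha)$ and that $\lambda$ is the only point of the spectrum of $M$ in $(\alpha,\beta)$. Then $-\epsilon^2/(\beta-\mu)\le\lambda-\mu\le\epsilon^2/(\mu-\alpha)$.*

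We turn these hypotheses into a parameter space. Fix $L\ge1$ and $d\ge1$. Fix a finite union $K$ of nondegenerate closed intervals such that $0\in K$ and $\mathbb R\setminus K$ is bounded. Kato's case is $K=\mathbb R\setminus(\alpha,\beta)$. Fix also a nondegenerate compact interval $\Theta$ disjoint from $K$.

Let $W\in\mathbb R^{n\times d}$ be deterministic with orthonormal columns $w_1,\dots,w_d$. The quantities $K,d,\Delta,W$ are known.

**Definition 2.2.** For $s\in(0,1]$, the class $\mathcal P_n(s)$ consists of the symmetric matrices $P$ such that:

1. $0\le P_{ij}\le L\Delta/n$, and all row sums are at most $\Delta$;
2. $P/\sqrt\Delta$ has exactly $d$ eigenvalues $\theta_1\le\dots\le\theta_d$ outside $K$, counted with multiplicity, and they lie in $\Theta$;
3. the projection $\Pi$ onto the span of their eigenvectors satisfies $W^\top\Pi W\succeq sI$.

The target is $\theta=(\theta_1,\dots,\theta_d)$.

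**Definition 2.3.** For $x\in(-1,1)\setminus K$, let $\omega(x)$ be the probability that planar Brownian motion from $x$ reaches the unit circle before $K$. Set $\omega(x)=1$ for $|x|\ge1$. Define
$$
\omega_*:=\inf_{x\in\Theta}\omega(x)>0,\qquad r_n:=\min\big\{1,\ s^{-1}\delta^{\omega_*}(1-s+\delta)^{1-\omega_*}\big\}.
$$

## 3. Results

### 3.1. Results for growing degree

We estimate the Stieltjes transform $S(\zeta):=W^\top(\zeta-P/\sqrt\Delta)^{-1}W$ by
$$
\hat S(\zeta):=\Big(1-\frac1{\Delta\zeta^2}\Big)W^\top\Big(\zeta-\frac A{\sqrt\Delta}+\frac{D-I}{\Delta\zeta}\Big)^{-1}W
$$
on the set $U_\eta:=\{\zeta:1+\eta\le|\zeta|\le1/\eta,\ |\operatorname{Im}\zeta|\ge\eta\}$.

A *candidate* with poles $\theta'_1\le\dots\le\theta'_d$ in $\mathbb R\setminus K$ is a function
$$
S'(\zeta)=\sum_{k=1}^d\frac{v_kv_k^\top}{\zeta-\theta'_k}+\int_K\frac{d\nu(x)}{\zeta-x},\qquad\sum_kv_kv_k^\top+\nu(K)=I,
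$$
where $v_k\in\mathbb R^d$ and $\nu$ is a measure with positive semidefinite values. The true transform $S$ is a candidate.

Let $\hat\theta$ be the pole vector of a candidate that minimizes $\sup_{U_\eta}\|S'-\hat S\|$ to within $\delta$. Let $\mathcal C$ be the set of pole vectors of all candidates for which this supremum is at most $\delta\log n$. If $\hat S$ is undefined somewhere on $U_\eta$, replace it by zero.

**Theorem 3.1** (Upper bound). *Suppose that $\Delta/\log^2n\to\infty$ and $\Delta\le\sqrt n$. For every $\varepsilon>0$ there is $\eta>0$ such that, for large $n$ and uniformly in $W$, $s$ and $P\in\mathcal P_n(s)$,*
$$\mathbb E\|\hat\theta-\theta\|_\infty\le n^\varepsilon r_n.$$
*With probability $1-o(1)$, the set $\mathcal C$ contains $\theta$ and lies within $\ell_\infty$-distance $n^\varepsilon r_n$ of it.*

**Theorem 3.2** (Lower bound). *Suppose that $\Delta/\log^2n\to\infty$, $\Delta=o(n)$, and $\Theta$ meets $(-1,1)$. Assume one of the following.*

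*(a) $W^\top\mathbf 1=0$, the entries of $W$ are $O(n^{-1/2})$, and $s=s_n\in(0,1]$ is arbitrary.*

*(b) $d=1$, $W=\mathbf 1/\sqrt n$, $\Delta=n^{o(1)}$, and $s\le1/(\Delta\log^2n)$.*

*Then for every $\varepsilon>0$, with the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\sup_{P\in\mathcal P_n(s)}\mathbb P\big[\|\tilde\theta-\theta\|_\infty\ge n^{-\varepsilon}r_n\big]\ge\tfrac12 .
$$

When both theorems apply, the minimax risk is $r_nn^{o(1)}$.

**Remark 3.3.** Let $d=1$, let $s$ be near one, and suppose that the squared residual of $w_1$ for $P/\sqrt\Delta$ is $O(1-s)$. Theorem 2.1 and a variance bound show that the Rayleigh quotient $w_1^\top Aw_1/\sqrt\Delta$ has error $O(1-s+\delta)$. The optimal rate is a weighted geometric mean of this Kato–Temple bound and the parametric rate $\delta$, with weight given by harmonic measure.

### 3.2. Results for bounded degree

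**Theorem 3.4** (Nearly parametric rate). *Let $\Delta$ be fixed and let the entries of $W$ be $O(n^{-1/2})$. There is an estimator with*
$$\sup_{P\in\mathcal P_n(s)}\mathbb E\|\hat\theta-\theta\|_\infty\le s^{-1}n^{-1/2+o(1)}.$$

The reason is that nonnegativity of $P$ now limits the number of sizable eigenvalues. The threshold is still visible on a finer scale.

Let $P^0$ have entries in $[c/n,C/n]$, and let all its nonzero eigenvalues have modulus at least $c$. Its rank is then bounded. Let $\lambda$ be a simple eigenvalue at distance at least $c$ from the rest of the spectrum, with unit eigenvector $\varphi$. Put $\rho=\|P^0\|$, $\psi=\sqrt n\,\varphi\circ\varphi$, and
$$
V:=2\sum_{j\ge1}\lambda^{2-2j}\,\psi^\top(P^0)^j\psi .
$$
Let $\mathcal N$ be the set of symmetric $P$, of any rank, with $|P_{ij}/P^0_{ij}-1|\le1/\log n$ for all $i,j$. Write $\lambda(P)$ for the eigenvalue of $P$ nearest $\lambda$, and define
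$$\mathcal R_n:=\inf_{\tilde\lambda}\sup_{P\in\mathcal N}n\,\mathbb E\big(\tilde\lambda-\lambda(P)\big)^2 .$$

**Theorem 3.5** (Exact local minimax risk). *If $\lambda^2\ge(1+c)\rho$, then $\mathcal R_n=(1+o(1))V$. If $\lambda^2\le\rho$, then $\mathcal R_n\to\infty$.*

**Remark 3.6.** The term $j=1$ of $V$ is the Cramér–Rao bound, which is therefore not attainable on $\mathcal N$. For the balanced two-block model with mean degree $\rho$ and second eigenvalue $\lambda$, that term is $2\rho$, whereas $V=2\rho/(1-\rho/\lambda^2)$.

The estimator in $\mathcal R_n$ may depend on $P^0$, and ours does. In particular, the lower bound holds even when the block labels of $P^0$ are known. We do not determine the rate for $1\ll\Delta=O(\log^2n)$ or for $\Delta>\sqrt n$.

### 3.3. Two illustrative examples

**Example 3.7** (Kato's interval). Let $K=\mathbb R\setminus(\alpha,\beta)$ with $0\le\alpha<x<1\le\beta$, and put $a=\frac{1+\alpha}{1-\alpha}$. The map $\zeta\mapsto\big((\frac{1+\zeta}{1-\zeta})^2-a^2\big)^{1/2}$ sends the slit disk to the right half-plane and the slit to $[-ia,ia]$. Hence
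$$
\omega(x)=\frac2\pi\arccos\frac{(1+\alpha)(1-x)}{(1-\alpha)(1+x)} .
$$
For $\alpha=1/3$ and $\Theta=[3/5,9/10]$ we get $\omega_*=2/3$. In setting (a), with $\log^2n\ll\Delta\le\sqrt n$, the minimax risk is $n^{-1/3+o(1)}$ for every fixed $s\in(0,1)$. For $s=n^{-\kappa}$ with $0<\kappa<1/3$, it is $n^{\kappa-1/3+o(1)}$.

**Example 3.8** (No side information). Keep $K$ and $\Theta$, and take $W=\mathbf 1/\sqrt n$, $\Delta=\log^3n$ and $s=\log^{-5}n$. By Theorems 3.1 and 3.2(b), the minimax risk is again $n^{-1/3+o(1)}$.

The overlap condition is mild. Consider a two-block model with common within-block probability, fixed unequal block proportions, degrees of order $\Delta$, and second eigenvalue of order $\sqrt\Delta$. Its second eigenvector has squared overlap of order $1/\Delta$ with $\mathbf 1/\sqrt n$.

## 4. Applications to graph inference

Throughout this section the hypotheses of Theorem 3.1 hold.

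### 4.1. Hypothesis testing

To test $\theta\in\Theta_0$ for a given set $\Theta_0\subset\mathbb R^d$, reject when $\mathcal C\cap\Theta_0=\emptyset$. By Theorem 3.1 the level tends to zero. The power tends to one at distance greater than $n^\varepsilon r_n$ from $\Theta_0$. Neither hypothesis needs to produce an outlier.

### 4.2. Change-point detection

Given two independent graphs with edge probability matrices in $\mathcal P_n(s)$, declare a change when their sets $\mathcal C$ are disjoint. If $\theta$ is unchanged, the false alarm probability tends to zero, however the rest of $P$ changes within the class. A change in $\theta$ larger than $2n^\varepsilon r_n$ is detected with probability tending to one.

Under the hypotheses of Theorem 3.2 this exponent is optimal. Its proof constructs two indistinguishable priors, indexed by $0$ and $1$. Drawing the two graphs from priors $(0,0)$ or $(0,1)$ shows that, for some $h\ge n^{-\varepsilon}r_n$, no test separates changes of size at least $h$ from changes of size $o(h)$.

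## 5. Appendix

A *path* is a self-avoiding walk in the complete graph, possibly of length zero. For a matrix $X$, we write $X_\gamma$ for the product of its entries along a path or edge set $\gamma$. Throughout, $X_{ij}=A_{ij}-P_{ij}$ for $i\ne j$ and $X_{ii}=0$. The monomials $X_\gamma$ of distinct edge sets are orthogonal, and $\mathbb EX_\gamma^2\le P_\gamma$.

### 5.1. Estimating the Stieltjes transform

**Proposition 5.1.** *Let $\Delta$ be as in Theorem 3.1, and let $P$ satisfy condition 1 of Definition 2.2. Fix a small $\eta>0$, and let $\Omega$ be the event that all degrees are at most $(1+\eta/2)\Delta$. Then $\mathbb P(\Omega^c)\le ne^{-c\Delta}$, the function $\hat S$ is defined on $U_\eta$ when $\Omega$ occurs, and*
$$\mathbb E\Big[\mathbf 1_\Omega\sup_{U_\eta}\|\hat S-S\|\Big]\le C\delta .$$

*Proof.* The first claim is Chernoff's bound. Let $\bar D$ be $D$ with its entries capped at $(1+\eta/2)\Delta$. Fix $\zeta\in U_{\eta/2}$ and a real unit vector $w$. Put
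$$
z=\frac1{\zeta\sqrt\Delta},\qquad H=I+\frac{z^2\bar D-zA}{1-z^2},\qquad H_c=H+zP,\qquad u=(I-zP)^{-1}w .
$$
Then $\|u\|\le C$. The imaginary part of $\zeta(1-z^2)H$ is diagonal, with entries $\operatorname{Im}\zeta\,\big(1-\frac{\bar D_{ii}-1}{\Delta|\zeta|^2}\big)$. These have one sign and are bounded away from zero. Passing to $H_c$ adds a real symmetric matrix and a matrix of norm $O(\Delta^{-1/2})$. So $\|H^{-1}\|,\|H_c^{-1}\|\le C$ for every graph.

By polarization and Cauchy's formula, it suffices to prove $\mathbb E|w^\top H^{-1}w-w^\top u|\le C\delta$. Set
$$v=H_c^{-1}u,\qquad q=zP(v-u),\qquad Z=(v-u)^\top q .$$
Then $Hv=w-q$, which gives
$$
w^\top H^{-1}w-w^\top u=u^\top(v-u)+Z+q^\top H^{-1}q.\tag{5.1}
$$

*Step 1: an approximation to $v$.* Define
$$y_i=\sum_{\gamma\text{ from }i}z^{|\gamma|}X_\gamma\,u_{\mathrm{end}(\gamma)} .$$
The matrix $R=|z|^2P$ has row sums at most $\varrho=|\zeta|^{-2}<1$, and $(R^m)_{ij}\le L\varrho^{m-1}/n$ for $m\ge1$. By orthogonality, for every deterministic $f$,
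$$
\mathbb E\|y\|^2\le C,\qquad\mathbb E|f^\top(y-u)|^2\le\frac{C\|f\|^2}n,\qquad\mathbb E\|zP(y-u)\|^2\le\frac{C\Delta}n.\tag{5.2}
$$
The last bound uses $\|P\|_F^2\le L\Delta^2$. For $i\neq j$, only paths joining $i$ and $j$ contribute to $\mathbb E(y-u)_i(y-u)_j$, so it is $O(|u_iu_j|/n)$. Therefore
$$
|\mathbb E\,(y-u)^\top zP(y-u)|\le C\sqrt\Delta/n.\tag{5.3}
$$

We also have $\mathbb E[\|y\|^2\mathbf 1_{\Omega^c}]\le n^{-10}$. Indeed, paths longer than $\ell=C\log n$ contribute $O(\varrho^\ell)$ in mean square. The remaining paths contribute at most $Cn^{\ell+1}$ in norm, and $\Delta\gg\log^2n$.

*Step 2: the residual.* We show that
$$
\mathbb E\|H_cy-u\|^2\le C/n,\quad\text{and hence}\quad\mathbb E\|v-y\|^2\le C/n.\tag{5.4}
$$
Call a vector *negligible* if its mean squared norm is $O(1/n)$. For $k\ne i$, let $y_k^{(i)}$ be the part of $y_k$ from paths avoiding $i$. Let $t_{ki}$ be the part from paths that reach $i$ after at least two steps. Then
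$$
y_i=u_i+\sum_kzX_{ik}y_k^{(i)},\qquad y_k=y_k^{(i)}+zX_{ik}y_i^{(k)}+t_{ki}.
$$
Apply the second identity twice, and write $\tilde D_{ii}=\sum_kX_{ik}^2$. This gives
$$
(zXy)_i=y_i-u_i+z^2\tilde D_{ii}y_i-z^3\sum_kX_{ik}^3y_k^{(i)}-z^2\sum_kX_{ik}^2t_{ik}+z\sum_kX_{ik}t_{ki}.\tag{5.5}
$$
With $\sigma_{ik}=P_{ik}(1-P_{ik})$, substitute
$$X_{ik}^2=\sigma_{ik}+(1-2P_{ik})X_{ik},\qquad X_{ik}^3=\sigma_{ik}(1-2P_{ik})+(1-3\sigma_{ik})X_{ik}.$$
Three kinds of terms are negligible.

- The sums $z\sum_kX_{ik}t_{ki}$ and $z\sum_k(1-2P_{ik})X_{ik}t_{ik}$ run over cycles through $i$ with a path attached, at $i$ and at $k$ respectively. For fixed $i$, each edge set occurs at most twice. The mean squared norm is therefore at most $2\sum_{a,j}\sum_{m\ge3}\sum_{l\ge0}(R^m)_{aa}(R^l)_{aj}|u_j|^2\le C/n$.
- By Cauchy–Schwarz, $\sum_kc_{ik}f_{ik}$ is negligible if $|c_{ik}|\le C/n$ and $\mathbb E\sum_{i,k}|f_{ik}|^2\le C$. The last condition holds for $f_{ik}=t_{ik}$, for $zX_{ik}y_k^{(i)}$, and for $y_k-y_k^{(i)}$, since $\sum_mm\varrho^m<\infty$. Note that $|z|^2\sigma_{ik}\le L/n$.
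- Replacing the zero-diagonal matrix $z^3[\sigma_{ik}(1-2P_{ik})]$ by $z^3P$ costs $O(\Delta/n)$ in norm, and $\Delta/n\le\delta$.

Thus, up to a negligible vector, (5.5) reads
$$zXy=(1-z^2)(y-u)+z^2\tilde Dy-z^3Py .$$
We may replace $X$ by $A-P$ at cost $O(\Delta/n)$ in norm. The norm of $z^2(\tilde D-\bar D)$ is $O(\Delta/n)$ on $\Omega$ and at most $n$ always. Rearranging proves (5.4).

Since $\|zP\|\le\sqrt\Delta$, equations (5.2)–(5.4) give
$$
\mathbb E|u^\top(v-u)|\le C\delta,\qquad\mathbb E\|q\|^2\le C\Delta/n\le C\delta,\qquad|\mathbb EZ|\le C\delta .
$$
By (5.1), it remains to prove $\operatorname{Var}Z\le C/n$.

*Step 3: the variance of $Z$.* Flip the edge $e=\{i,j\}$, and mark the new quantities with primes. The change in $H_c$ is supported on $\{i,j\}^2$, with off-diagonal entries $O(|z|)$ and diagonal entries $O(|z|^2)$. The resolvent expansion gives $v'-v=H_c^{-1}Nv$ for a matrix $N$ with the same properties. With $g=H_c^{-1}q$,
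$$
\phi_e(A):=|q^\top(v'-v)|^2\le C|z|^2\big(|g_iv_j|^2+|g_jv_i|^2\big)+C|z|^4\big(|g_iv_i|^2+|g_jv_j|^2\big).
$$
Now $Z'-Z=(q+q')^\top(v'-v)$, so $|Z'-Z|^2\le2\phi_e(A)+2\phi_e(A')$. The Efron–Stein inequality gives
$$
\operatorname{Var}Z\le2\sum_e\mathbb E\big[(A_e+P_e)\phi_e(A)\big]\le C\,\mathbb E\Big[\big(|z|^2+|z|^4(\|D\|+\Delta)\big)\|q\|^2\Big]\le\frac Cn .
$$
On $\Omega^c$ we used $\|D\|\le n$ and $\|q\|^2\le C\Delta$. ∎

### 5.2. Proof of Theorem 3.1

**Lemma 5.2.** *Let $0<\omega_0<\omega_*$. There are $\eta,C>0$ with the following property. If $P\in\mathcal P_n(s)$, and $S'$ is a candidate with $\sup_{U_\eta}\|S-S'\|\le\delta'$, then*
$$\|\theta'-\theta\|_\infty\le Cs^{-1}\delta'^{\,\omega_0}(1-s+\delta')^{1-\omega_0}.$$

*Proof.* Since $\mathbb R\setminus K$ is bounded, we may assume that $\delta'$ is small. Consider the bounded open set
$$O_\eta=\{\zeta:|\zeta|<1+\eta\text{ or }|\operatorname{Im}\zeta|<\eta\}\cap\{\zeta:\operatorname{dist}(\zeta,K)>\eta\}.$$
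For small $\eta$, each boundary point at distance greater than $\eta$ from $K$ lies in $U_\eta$. Let $\omega_\eta(\zeta)$ be the probability that Brownian motion from $\zeta$ leaves $O_\eta$ at such a point.

As $\eta\downarrow0$, the exit time from the union of disk and strip decreases almost surely to the exit time from the unit disk. The hitting time of the $\eta$-neighborhood of $K$ increases to that of $K$. So on $\Theta$ the continuous functions $\omega_\eta$ increase to a limit at least $\omega$. By compactness there are $\eta,a>0$ such that the closed $3a$-neighborhood of $\Theta$ lies in $O_\eta$, and $\omega_\eta\ge\omega_0$ there.

Choose $a'\in[a,2a]$ so that the contour $\Gamma=\{\operatorname{dist}(\cdot,\Theta)=a'\}$ stays at distance at least $a/(2d+2)$ from every $\theta'_k$. Put $m=\max_\Gamma\|S-S'\|$. We first show that
$$
\|\theta'-\theta\|_\infty\le Cm/s.\tag{5.6}
$$
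Let $M_j=\frac1{2\pi i}\oint_\Gamma\zeta^jS\,d\zeta$ for $j=0,1$, and define $M_j'$ likewise. Then $M_0\succeq sI$ and $\|M_j-M'_j\|\le Cm$. If $Cm>s/2$, then (5.6) is trivial. Otherwise $M_0'\succeq sI/2$ has rank $d$, so all $d$ poles $\theta'_k$ lie inside $\Gamma$. The vectors $\theta$ and $\theta'$ are then the generalized eigenvalues of $(M_1,M_0)$ and $(M_1',M_0')$. The corresponding Rayleigh quotients differ by $O(m/s)$, and the min–max principle gives (5.6).

The function $\Phi=(S-S')\prod_k(\zeta-\theta_k)(\zeta-\theta'_k)$ is holomorphic off $K$. It is $O(\delta')$ on $U_\eta$ and $O(1)$ on $\partial O_\eta$. Since $\log\|\Phi\|$ is subharmonic, $m\le C\delta'^{\,\omega_0}$. This proves the lemma for $s<1/2$.

If $s\ge1/2$, all the poles $\theta_k'$ lie inside $\Gamma$, as $\delta'$ is small. By Cauchy's formula, the polar parts of $S$ and $S'$ differ by $O(m)$ on $\partial O_\eta$. Their measures on $K$ have total masses $I-M_0$ and $I-M_0'$, of norm at most $1-s+Cm$. So $\|\Phi\|\le C(1-s+m+\delta')$ on $\partial O_\eta$, and
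$$m\le C\delta'^{\,\omega_0}(1-s+m+\delta')^{1-\omega_0}.$$
If $m\le1-s+\delta'$, the lemma follows from (5.6). Otherwise this inequality gives $m\le C\delta'$, which also suffices. ∎

To prove the theorem, assume $\varepsilon<\omega_*$, take $\omega_0=\omega_*-\varepsilon$, and put $e=\sup_{U_\eta}\|\hat S-S\|$. For $\delta'=t\delta$ with $t\ge1$, the lemma and the boundedness of $\mathbb R\setminus K$ bound the error by $Ctn^{\varepsilon/2}r_n$. For $\hat\theta$ we may take $\delta'=2e+\delta$, so Proposition 5.1 gives the risk bound.

By Markov's inequality, $e\le\delta\log n$ with probability $1-o(1)$. On that event $\theta\in\mathcal C$, and every member of $\mathcal C$ admits $\delta'=2\delta\log n$. ∎

### 5.3. Gaussian mixtures of random graphs

Let $P^0$ and $N$ be symmetric matrices, and let $a\in\mathbb R^n$ have bounded entries. Let $g_m$ be $O(\log n)$ independent standard Gaussian vectors in $\mathbb R^n$. Let $c_t$, $b_m$ and $x_m$ be $C^1$ functions of $t$, with $|b_m|,|x_m|\le1$ and with derivatives bounded by $n$. Define
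$$
P_t=P^0+N\circ\Big(c_t\,aa^\top+\sum_m\big[b_m(ag_m^\top+g_ma^\top)+x_mg_mg_m^\top\big]\Big)\tag{5.7}
$$
and
$$
J_t=\begin{pmatrix}c_t&b^\top\\b&\operatorname{diag}(x)\end{pmatrix},\qquad\Xi_t(\zeta)=c_t+\sum_m\frac{b_m^2}{\zeta-x_m}=\sum_{j\ge1}f_j(t)\,\zeta^{1-j}.
$$

To keep the probabilities in range, let $G=\max_i(\sum_mg_{mi}^2)^{1/2}$. Choose $C_1$ so that $\mathbb P[G\ge C_1\sqrt{\log n}]\le n^{-10}$, and set $\chi=\min\{1,(C_1\sqrt{\log n}+1-G)_+\}$. The *prior* is the Gaussian law reweighted by $\chi/\mathbb E\chi$. Let $\mathbb Q_t$ be the resulting law of the graph.

Assume that on the support of $\chi$ the entries of $P_t$ lie in $(0,1)$ and that, for some $\vartheta\ge1$,
$$N_{ij}^2\le\vartheta\,(P_t)_{ij}\big(1-(P_t)_{ij}\big)/n .$$

Let $T$ be a statistic bounded by a constant, and let $F(P)=\mathbb E_PT$. Let $Y$ be the symmetric matrix of commuting operators $Y_{ij}=N_{ij}\,\partial/\partial P_{\{i,j\}}$, with $Y_{ii}=0$. For a differential operator $\mathcal D$, write $\langle\mathcal D\rangle$ for the prior mean of $(\mathcal DF)(P_t)$.

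**Lemma 5.3.** *(a) For $j=O(\log n)$ and all vectors $f,f'$, at $P=P_t$,*
$$
|f^\top Y^jf'\,F|\le2\sqrt{jn}\,\vartheta^{j/2}\|f\|_\infty\|f'\|_\infty(\mathbb E_PT^2)^{1/2},\qquad|\operatorname{tr}Y^j\,F|\le Cj^3\vartheta^{j/2}.
$$
*(b) If $2\le\ell=O(\log n)$ and $\vartheta^\ell=n^{o(1)}$, then*
$$
\begin{aligned}
2\frac d{dt}\mathbb E_{\mathbb Q_t}T={}&\sum_{j=1}^\ell\dot f_j\langle a^\top Y^ja\rangle+\sum_m\dot x_m\sum_{j=1}^{\ell-1}x_m^{j-1}\langle\operatorname{tr}Y^j\rangle\\
&+\sum_m\big(2\dot b_mx_m^{\ell-1}+(\ell-1)\dot x_mb_mx_m^{\ell-2}\big)\langle a^\top Y^\ell g_m\rangle\\
&+\sum_m\dot x_mx_m^{\ell-1}\langle g_m^\top Y^\ell g_m\rangle+O(n^{-5}).
\end{aligned}
$$

*Proof.* (a) The function $F$ is affine in each edge probability. For an edge set $\mathcal E$,
$$\partial_{\mathcal E}F=\mathbb E_P\Big[T\prod_{e\in\mathcal E}\frac{X_e}{P_e(1-P_e)}\Big].$$
Orthogonality and Cauchy–Schwarz give
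$$
\Big|\sum_{\mathcal E}c_{\mathcal E}\partial_{\mathcal E}F\Big|^2\le\mathbb E_PT^2\sum_{\mathcal E}\frac{c_{\mathcal E}^2}{\prod_{e\in\mathcal E}P_e(1-P_e)}.\tag{5.8}
$$
Only trails, meaning walks without repeated edges, contribute to $Y^jF$. For $f^\top Y^jf'$, the last sum is at most $\|f\|_\infty^2\|f'\|_\infty^2(\vartheta/n)^j$ times the number of pairs of length-$j$ trails with the same edge set.

At most $(j+1)^{2r}n^{j+1-r}$ trails have $j+1-r$ distinct vertices. Given the edge set of such a trail, there are at most $2j$ choices of first directed edge. Later steps are forced except at vertices of degree at least three. Each such vertex is visited at least twice, so together they receive at most $2r$ visits. The number of pairs is therefore at most
$$\sum_{r\ge0}(j+1)^{2r}(2j)^{2r+1}n^{j+1-r}\le4jn^{j+1}.$$
The terms with $r\ge1$ total $O(j^5n^j)$. They include all closed trails, which gives the trace bound.

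(b) Fix $m$ and drop it from the notation. The chain rule gives $\nabla_gF(P_t)=Y(ba+xg)F$. Set
$$\alpha_j=\langle a^\top Y^ja\rangle,\qquad\beta_j=\langle a^\top Y^jg\rangle,\qquad\gamma_j=\langle g^\top Y^jg\rangle .$$
Gaussian integration by parts yields
$$
\beta_j=b\alpha_{j+1}+x\beta_{j+1}+O(n^{-9}),\qquad\gamma_j=\langle\operatorname{tr}Y^j\rangle+b\beta_{j+1}+x\gamma_{j+1}+O(n^{-9}).
$$
The errors come from $\nabla\chi$. They are bounded by (a), since $\|\nabla\chi\|_\infty\le\mathbf 1\{G\ge C_1\sqrt{\log n}\}$. Iterating, up to errors $O(n^{-8})$,
$$
\beta_1=b\sum_{j=2}^\ell x^{j-2}\alpha_j+x^{\ell-1}\beta_\ell,
$$
$$
\gamma_1=\sum_{j=1}^{\ell-1}x^{j-1}\langle\operatorname{tr}Y^j\rangle+b^2\sum_{j=3}^\ell(j-2)x^{j-3}\alpha_j+(\ell-1)bx^{\ell-2}\beta_\ell+x^{\ell-1}\gamma_\ell .
$$
Differentiating (5.7) gives $2\frac d{dt}\mathbb E_{\mathbb Q_t}T=\dot c_t\alpha_1+\sum_m(2\dot b_m\beta_1^{(m)}+\dot x_m\gamma_1^{(m)})$. Since $f_1=c_t$ and $f_j=\sum_mb_m^2x_m^{j-2}$ for $j\ge2$, the coefficient of $\alpha_j$ is $\dot f_j$. ∎

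### 5.4. Proof of Theorem 3.2

Let $\varepsilon$ be small. Choose an interior point $\theta_*$ of $\Theta\cap(-1,1)$ and a finite union $K'$ of compact intervals in $\operatorname{int}K\cap(-1,1)$. Let $\omega'$ be the probability that Brownian motion from $\theta_*$ reaches the circle before $K'$. Since $\omega$ is continuous in the disk and points are polar, we can arrange that
$$\omega_*\le\omega'\le\omega_*+\varepsilon<1.$$

**Lemma 5.4.** *For $\delta\le\tau<1$ there is a Blaschke product $B(\zeta)=\prod_{m=1}^k\frac{\zeta-x_m}{1-x_m\zeta}$, with distinct zeros in $K'$ and $1\le k\le C\log n$, such that $|B'(x_m)|\ge\tau$ for all $m$ and $|B(\theta_*)|\le\tau^{1-\omega'}$.*

*Proof.* We use a variant of Fekete points. Maximize
$$\tau^{-|Z|}\prod_{\{x,y\}\subset Z}\Big|\frac{x-y}{1-xy}\Big|$$
over finite sets $Z\subset K'$. The factors in the product are at most a constant less than one. So a maximizer exists and has $1\le|Z|\le C\log n$. Let $B$ have zero set $Z$.

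Comparison with $Z$ minus one point gives $|B'(x_m)|\ge\tau$. Comparison with $Z$ plus one point gives $|B|\le\tau$ on $K'$. Finally, $\log|B|$ is subharmonic and vanishes on the circle, which gives the bound at $\theta_*$. ∎

Note that $|B'/B|=O(\log n)$ near $\theta_*$.

#### 5.4.1. The priors

Use (5.7) for $t\in[0,1]$, with $N_{ij}=\sqrt\Delta/n$ and $a=\sqrt n\,w_1$. Let $\bar c=\sqrt\Delta\,\big(1-(\log n/\sqrt\Delta)^{1/2}\big)$. In setting (a), take
$$P^0=\sqrt\Delta\Big(\bar c\,\mathbf 1\mathbf 1^\top/n+\theta_*\sum_{l\ge2}w_lw_l^\top\Big)$$
and bounded $c_t$. In setting (b), take $P^0=0$ and $c_t=\bar c$.

We will have $\|b\|=o(1)$, and $\max_m|x_m|$ will be bounded away from one. On the support of $\chi$, all entries of $P_t$ then lie in $[(1-o(1))\Delta/n,\Delta/n]$. So condition 1 of Definition 2.2 holds, and $\vartheta=1+o(1)$.

Apply Lemma 5.3 with $\ell$ a large multiple of $\log n$. Cauchy's estimate gives $|\dot f_j|\le\max_{|\zeta|=1}|\dot\Xi_t|$, so
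$$
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le n^{o(1)}\sup_t\Big(\sqrt n\max_{|\zeta|=1}|\dot\Xi_t(\zeta)|+\sum_m|\dot x_m|\Big)+o(1).\tag{5.9}
$$

We specify $J_t$ through $\Xi_t$. In each case below, Weyl's inequality shows that $J_t$ has one eigenvalue $\mu_t=\theta_*+o(1)$, and that the others lie in $K$ with a fixed margin. This eigenvalue solves $\mu_t=\Xi_t(\mu_t)$. If $\pi_t$ is the squared first coordinate of its unit eigenvector, then
$$
\pi_t=\Big(1+\sum_m\frac{b_m^2}{(\mu_t-x_m)^2}\Big)^{-1},\qquad\dot\mu_t=\pi_t\,\dot\Xi_t(\mu_t).\tag{5.10}
$$

**Case 1: $r_n\le n^{3\varepsilon}\delta$.** This occurs only in setting (a). Use no Gaussian vectors, and set $c_t=\theta_*+th$ with $h=n^{-\varepsilon}\delta$. Then $P_t\in\mathcal P_n(1)$ and $\mu_t=c_t$.

**Case 2: $r_n>n^{3\varepsilon}\delta$ and $s>\log^{-2}n$.** This too occurs only in setting (a), and $1-s\ge n^{2\varepsilon}\delta$. Take $\tau=\delta/(1-s)$, $h=n^{-\varepsilon}\delta\tau^{\omega'-1}$, and
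$$
\Xi_t(\zeta)=c_0+\frac{1-s}{k\log n}\sum_{m=1}^k\frac1{\zeta-x_m}+th\,\frac{B(\theta_*)}{B(\zeta)},
$$
with $c_0$ chosen so that $\mu_0=\theta_*$.

On the unit circle, $|\dot\Xi_t|=h|B(\theta_*)|\le n^{-\varepsilon}\delta$. Each residue moves by at most $n^{-\varepsilon}\delta/\tau=n^{-\varepsilon}(1-s)$, a vanishing fraction of its initial value. So the residues stay positive, and $\|b\|^2\sim(1-s)/\log n$.

By (5.10), $\pi_t=1-O((1-s)/\log n)\ge s+(1-s)/2$. Also $\dot\mu_t=(1+o(1))h$ as long as $|\mu_t-\theta_*|\le2h$, and hence on all of $[0,1]$.

**Case 3: $r_n>n^{3\varepsilon}\delta$ and $s\le\log^{-2}n$.** We may assume $s\ge\delta^{\omega_*}$. Raising $s$ to this value shrinks the class and changes $r_n$ by at most a factor of two.

In setting (a), let $c_0>2$ be a fixed interior point of $K$. In setting (b), let $c_0=\bar c$. Take
$$\tau=\delta,\qquad u=2s(c_0-\theta_*)^2=O(\log^{-2}n),\qquad h=n^{-\varepsilon}\min\{1,\delta^{\omega'}/u\}.$$
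Add a moving pole $x_0=\theta_*+th$ by setting
$$
\Xi_t(\zeta)=c_0+\frac u{\zeta-\theta_*}+\frac1{k\log n}\sum_{m=1}^k\frac1{\zeta-x_m}+u\,\frac{B(\theta_*)}{B(\zeta)}\Big(\frac1{\zeta-x_0}-\frac1{\zeta-\theta_*}\Big).
$$
For $t>0$ the pole at $\theta_*$ cancels. The residue at $x_0$ is $uB(\theta_*)/B(x_0)\sim u$. The other residues move by $O(uh|B(\theta_*)|/\tau)=O(n^{-\varepsilon})$, so they stay positive. Moreover
$$\dot\Xi_t(\zeta)=\frac{uh\,B(\theta_*)}{B(\zeta)(\zeta-x_0)^2},$$
which is $O(n^{-\varepsilon}\delta)$ on the circle.

The equation $\mu_t=\Xi_t(\mu_t)$ gives $x_0-\mu_t\sim u/(c_0-\theta_*)$. In particular $B(\mu_t)\sim B(\theta_*)$. By (5.10), $\pi_t\sim2s$ and $\dot\mu_t\sim h$.

In all three cases, the right side of (5.9) is $o(1)$, $\mu_1-\mu_0\sim h$, and $h\ge n^{-4\varepsilon}r_n$. In Cases 2 and 3 we have more precisely $h\ge n^{-2\varepsilon}r_n\ge n^\varepsilon\delta$. With $\delta_1=\delta\log^2n$, it follows that in those cases
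$$h\gg\delta_1,\qquad\pi_t-s\gg\delta_1.\tag{5.11}$$

#### 5.4.2. Membership in the class

Consider Cases 2 and 3. We have $P_t/\sqrt\Delta=U\tilde JU^\top$, where
$$U=\big[\mathbf 1/\sqrt n,\ w_2,\dots,w_d,\ w_1,\ (g_m/\sqrt n)_m\big],\qquad\tilde J=\operatorname{diag}(\bar c,\ \theta_*I_{d-1},\ J_t).$$
In setting (b), omit the first column and the first block.

The Gram matrix $\mathsf G=U^\top U$ satisfies $\mathbb E\|\mathsf G-I\|_F^2=O(\log^2n/n)$. So $\|\mathsf G-I\|\le\delta_1$ with prior probability $1-o(1)$. On this event, Ostrowski's theorem shows that the eigenvalues of $U\tilde JU^\top$ are zeros together with those of $\tilde J$, each multiplied by $1+O(\delta_1)$. Condition 2 follows, with
$$\sum_l\theta_l=(d-1)\theta_*+\mu_t+O(\delta_1).\tag{5.12}$$

Let $O$ hold orthonormal eigenvectors of $\tilde J$ for its $d$ eigenvalues outside $K$, with $\tilde JO=O\Lambda$. Put $\tilde V=U\mathsf G^{-1}O$. Then
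$$\tilde V^\top\tilde V=I+O(\delta_1),\qquad(P_t/\sqrt\Delta)\tilde V=UO\Lambda=\tilde V\Lambda+O(\delta_1).$$
The gap between $\Theta$ and $K$ gives $\Pi=\tilde V\tilde V^\top+O(\delta_1)$. Since $U^\top\tilde V=O$, we obtain
$$W^\top\Pi W=\operatorname{diag}(\pi_t,1,\dots,1)+O(\delta_1).$$
Condition 3 now follows from (5.11).

In every case, then, both priors give probability $1-o(1)$ to $\mathcal P_n(s)$. By (5.12), which is exact in Case 1, an estimate with error less than $h/(3d)$ identifies $t\in\{0,1\}$. Since $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)=o(1)$, every estimator fails to do so with probability at least $1/2-o(1)$ under one of the priors. As $\varepsilon$ was arbitrary, the theorem follows. ∎

### 5.5. Proof of Theorem 3.4

For a symmetric matrix $E$, let $\mathcal G_E(z)_{ij}$ be the sum of $z^{|\gamma|}E_\gamma$ over paths from $i$ to $j$.

**Lemma 5.5.** *Suppose that $P_{ij}\le C/n$, $|z|\le C$ and $|z|^2\|P\|\le1-c$. Let $f,f'$ have entries $O(n^{-1/2})$. Let $Q$ be symmetric with $|z||P_{ij}-Q_{ij}|\le\eta/n$, where $\eta$ is sufficiently small. Then, with the error measured in $L^2$,*
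$$
f^\top\mathcal G_{A-Q}(z)f'-f^\top\big(I-z(P-Q)\big)^{-1}f'=f^\top\big(\mathcal G_X(z)-I\big)f'+O(\eta\delta).
$$
*The first term on the right is $O(\delta)$ in $L^2$.*

*Proof.* Off the diagonal, $A-Q=X+(P-Q)$. Expand in the monomials $X_{\mathcal E}$. Each set $\mathcal E$ that occurs is a union of some number $q$ of vertex-disjoint paths. For fixed $q$,
$$\sum_{\mathcal E}|z|^{2|\mathcal E|}P_{\mathcal E}\le\frac1{q!}\Big(\sum_{j\ge1}|z|^{2j}\mathbf 1^\top P^j\mathbf 1\Big)^q\le\frac{(Cn)^q}{q!}.$$

For $q=0$, the coefficient differs from $f^\top(I-z(P-Q))^{-1}f'$ only by walks with a repeated vertex. These contribute $O(\eta/n)$.

For $q=1$, the coefficient equals that in $f^\top\mathcal G_Xf'$ up to $O(\eta|z|^{|\mathcal E|}/n)$. The coefficient in $f^\top\mathcal G_Xf'$ is itself $O(|z|^{|\mathcal E|}/n)$.

For $q\ge2$, order and orient the components and sum over the connecting segments. The coefficient is at most $2^qq!\,(C/n)(2\eta/n)^{q-1}|z|^{|\mathcal E|}$. These terms have total mean square at most $\sum_{2\le q\le n}q!\,C^q\eta^{2q-2}n^{-q}=O(\eta^2/n)$. ∎

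Take $Q=0$ and $\hat S(\zeta)=\zeta^{-1}W^\top\mathcal G_A\big(1/(\zeta\sqrt\Delta)\big)W$. For a large fixed $R$, the lemma and Cauchy's formula give $\mathbb E\sup_{|\zeta|=R}\|\hat S-S\|\le C\delta$.

Choose $P'\in\mathcal P_n(s)$ whose transform $S'$ is closest to $\hat S$ on this circle, to within $\delta$, and output its vector $\theta'$. Then $e=\sup_{|\zeta|=R}\|S-S'\|$ satisfies $e\le1$ and $\mathbb Ee\le C\delta$.

Since $\|P\|_F^2/\Delta\le L\Delta$, each of $S$ and $S'$ has at most $L\Delta/\kappa^2$ poles of modulus greater than $\kappa$. Multiply $S-S'$ by the monic polynomial with these zeros. The product is holomorphic for $|\zeta|>\kappa$. Its norm is at most $C_\kappa$ on $|\zeta|=2\kappa$ and at most $C_\kappa e$ on $|\zeta|=R$.

Fix a contour $\Gamma$ separating $\Theta$ from $K$. It avoids zero and all poles by a fixed margin. Given $\varepsilon>0$, the three-circles theorem with $\kappa$ small gives $\max_\Gamma\|S-S'\|\le C_\kappa e^{1-\varepsilon}$. Inequality (5.6) and Jensen's inequality complete the proof. ∎

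### 5.6. Proof of Theorem 3.5

Write $P^0=\Phi\Lambda\Phi^\top$, where $\Lambda$ holds the nonzero eigenvalues and the first column of $\Phi$ is $\varphi$. The entries of $\Phi=P^0\Phi\Lambda^{-1}$ are $O(n^{-1/2})$. Fix a small closed disk centered at $z_0=1/\lambda$, and give matrix-valued holomorphic functions on it the supremum norm.

For $M$ near the constant function $I$, Rouché's theorem shows that $\det(I-z\Lambda M(z))$ has exactly one zero in the disk. Its reciprocal $\mathcal L(M)$ is bounded and holomorphic in $M$, and is real when $M$ is real on the real axis. The derivative of $\mathcal L$ at $I$ is $M\mapsto\lambda M_{11}(z_0)$. By Cauchy's estimates,
$$
\mathcal L(M)=\lambda M_{11}(z_0)+\Psi(M),\quad\text{where $\Psi$ is $O(\eta)$-Lipschitz on }\{\|M-I\|\le\eta\}.\tag{5.13}
$$
For $P\in\mathcal N$, put $M_P(z)=\Phi^\top(I-z(P-P^0))^{-1}\Phi=I+O(1/\log n)$. Sylvester's determinant identity gives $\lambda(P)=\mathcal L(M_P)$.

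#### 5.6.1. Upper bound

Assume $\lambda^2\ge(1+c)\rho$, and take $\eta=C/\log n$. Extend $\Psi$ from the ball in (5.13) to all $M$ that are real on the real axis, keeping its Lipschitz constant. Set
$$\hat M(z)=\Phi^\top\mathcal G_{A-P^0}(z)\Phi,\qquad\hat\lambda=\lambda\hat M_{11}(z_0)+\Psi(\hat M).$$
Lemma 5.5, applied on a slightly larger disk, gives $\mathbb E\|\hat M-M_P\|^2\le C/n$. It follows that
$$\hat\lambda-\lambda(P)=\lambda\,\varphi^\top(\mathcal G_X(z_0)-I)\varphi+o(\delta)\quad\text{in }L^2,$$
uniformly on $\mathcal N$. By orthogonality, $n$ times the second moment of the first term is at most $2\sum_{j\ge1}\lambda^{2-2j}\psi^\top P^j\psi=V+o(1)$.

#### 5.6.2. Lower bound

Fix $k\ge2$, and let $V_k$ be the sum of the first $k$ terms of $V$. It suffices to prove
$$\mathcal R_n\ge V_k-o(1).\tag{5.14}$$
Indeed, above the threshold $V_k\to V$ uniformly in $n$. In general the Perron vector of $P^0$ has entries of order $n^{-1/2}$, and $P^0\psi$ dominates a constant multiple of it. So $\psi^\top(P^0)^j\psi\ge c'\rho^j$, and $V_k\ge c''k$ when $\lambda^2\le\rho$.

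*The prior.* Use (5.7) with $N=P^0$, $a=\sqrt n\,\varphi$ and $|t|\le n^{-1/4}$. With $\kappa=\log^{-3}n$, take
$$c_t=t,\qquad x_m=m\kappa,\qquad b_m^2=\kappa^2+tv_m\qquad(1\le m<k).$$
Here the $v_m$ solve the Vandermonde system $\sum_mv_mx_m^{j-2}=\lambda^{1-j}$, $2\le j\le k$. Then $v_m=O(\kappa^{2-k})$. Also $\dot f_j=\lambda^{1-j}$ for $j\le k$, and $\dot f_j=O((k\kappa)^{j-k})$ for $j>k$. The prior is supported on $\mathcal N$, and $\vartheta=O(1)$.

*The information.* Apply Lemma 5.3(b) with $\ell=k+1$. Since $\dot f_{k+1}$ and $\dot b_mx_m^k$ are $O(\kappa)$, part (a) shows that the terms of degree $k+1$ are $o(\sqrt n)(\mathbb E_{\mathbb Q_t}T^2)^{1/2}$.

Apply (5.8) to the remaining operator $\frac12\sum_{j\le k}\lambda^{1-j}a^\top Y^ja$. A path $\mathcal E$ of length $j$ with ends $i,i'$ has coefficient $\lambda^{1-j}a_ia_{i'}P^0_{\mathcal E}$. So paths contribute at most $(1+o(1))nV_k/4$ to the sum in (5.8). Other trails contribute $O(1)$, by the count in Lemma 5.3. Hence
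$$
\Big|\frac d{dt}\mathbb E_{\mathbb Q_t}T\Big|\le\big(\tfrac12+o(1)\big)\sqrt{nV_k}\;(\mathbb E_{\mathbb Q_t}T^2)^{1/2}+O(n^{-5}).\tag{5.15}
$$

*The target.* Write $D_f=\operatorname{diag}(f)$. Then $P_t-P^0=U\mathcal JU^\top$, where $\mathcal J=J_t\otimes\Lambda$ and $U=[D_a\Phi,D_{g_1}\Phi,\dots,D_{g_{k-1}}\Phi]$. Thus
$$M_{P_t}(z)=I+z\,\Phi^\top U\mathcal J(I-zU^\top U\mathcal J)^{-1}U^\top\Phi .$$
The Gram matrix of $[\Phi,U]$ has norm $O(\log n)$ on the support of $\chi$, and $\|\mathcal J\|=O(\kappa)$. So this expression is $o(1)$-Lipschitz in the Gram matrix, which is within $O(\delta)$ of its Gaussian mean in $L^2$.

At that mean, the blocks $D_{g_m}\Phi$ act as orthonormal frames, orthogonal to each other and to $\Phi$ and $D_a\Phi$. Eliminating them by a Schur complement gives
$$
\bar M_t(z)=\Phi^\top\Big(I-\sum_{j\ge1}f_j(t)\,D_a(zP^0)^jD_a\Big)^{-1}\Phi .
$$
So $\bar\lambda_t=\mathcal L(\bar M_t)$ is deterministic, and $\lambda(P_t)-\bar\lambda_t=o(\delta)$ in $L^2$. Since $D_a\varphi=\psi$, equation (5.13) gives
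$$\frac d{dt}\bar\lambda_t=\sum_{j\le k}\lambda^{2-2j}\psi^\top(P^0)^j\psi+o(1)=\tfrac12V_k+o(1).$$

*Conclusion.* We finish with the van Trees argument [12]. We may assume that the estimator $\tilde\lambda$ is bounded. Let $p(t)=n^{1/4}\cos^2(\pi n^{1/4}t/2)$ on $|t|\le n^{-1/4}$. This density has Fisher information $O(\sqrt n)$. Put
$$\mathcal B=\int p(t)\,\mathbb E_{\mathbb Q_t}(\tilde\lambda-\bar\lambda_t)^2\,dt .$$
The derivative of $p(t)\,\mathbb E_{\mathbb Q_t}(\tilde\lambda-\bar\lambda_t)$ integrates to zero. Apply (5.15) at each $t$ with $T=\tilde\lambda-\bar\lambda_t$, and then Cauchy–Schwarz. This gives
$$\tfrac12V_k-o(1)\le\Big(\big(\tfrac12+o(1)\big)\sqrt{nV_k}+O(n^{1/4})\Big)\mathcal B^{1/2}.$$
Hence $n\mathcal B\ge V_k-o(1)$. Replacing $\bar\lambda_t$ by $\lambda(P_t)$ changes $\mathcal B^{1/2}$ by $o(\delta)$, which proves (5.14). ∎
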